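\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\gW}{\nabla_W}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dv}{\mathrm{div}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}[assumption]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{remark}[assumption]{Remark}

\title{Training DDEQs: A Short Convergence Proof\\ through Weighted Energy Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

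\begin{document}
\maketitle

\begin{abstract}
Distributional Deep Equilibrium Models (DDEQs) are implicit networks whose hidden state is a probability measure. Geuter, Bonet, Korba and Alvarez-Melis derived their implicit gradient and showed that, during training, the average squared gradient of the loss is $\mathcal{O}((\log T)^2/\sqrt T)$. We give a simpler proof of this convergence theorem, which expands two squares and integrates by parts once. It needs neither Gr\"onwall's lemma nor a convolution estimate, and it improves the rate to $\mathcal{O}(\log T/\sqrt T)$ under weaker assumptions. The same computation gives the rate $\mathcal{O}(T^{-1/4})$ in the MMD setting where the original analysis was inconclusive. We also prove the implicit gradient formula directly from the definitions.
\end{abstract}

\section{INTRODUCTION}

A Deep Equilibrium Model (DEQ) defines its hidden state as a fixed point of a neural network \citep{deq}. In the DDEQs of \citet{ddeq}, this state is a probability measure, which suits unordered data such as point clouds. The fixed point is sought by a Wasserstein gradient flow. Training therefore couples two motions: the measure moves towards the fixed point, and the fixed point moves with the weights.

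\citet{ddeq} prove two theorems about training. Their Theorem 3 is a formula for the gradient of the loss, obtained in a few lines from a chain rule on Wasserstein space. Their Theorem B.12 is the convergence guarantee, and its proof is much longer. It bounds the distance to the moving fixed point at every time by Gr\"onwall's lemma. Inserting that bound into a descent inequality leaves a double integral. This is estimated by discarding an initial time interval, cutting the inner integral at $t-c\log t$, and bounding the pieces separately.

In this paper, we show that no bound at individual times is needed. The descent inequality involves only a weighted integral of the distance, and the energy balance of the inner flow controls this integral directly. The resulting proof is shorter, has explicit constants, saves a logarithm, and does not require a bounded gradient estimator. Since it never solves a differential inequality, it also works under the weaker \L{}ojasiewicz inequality available for the maximum mean discrepancy (MMD).

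We prove the gradient formula as well, so that both theorems are covered. There the gain is modest. The algebra is unchanged, but we cite no chain rule, and differentiability of the solver follows from its absolute continuity.

\section{RELATED WORK}

\textbf{Deep Equilibrium Models.} The backward pass of a DEQ comes from differentiating the fixed point equation \citep[Theorem 1]{deq}. \citet{ddeq} carry this over to measures using the calculus of \citet{lessel}, in which differentials are defined, and the chain rule is proved, along absolutely continuous curves. We work with such a curve directly. Differentiation along curves also underlies the nonsmooth implicit differentiation of \citet{bolte}.

\textbf{Bilevel Optimization.} The closest work to ours, besides \citet{ddeq}, is that of \citet{implicit}. They prove the rate $(\log T)^2/\sqrt T$ for Langevin dynamics by the argument described above, and \citet{ddeq} adapt their proof. We know of no other proof of the DDEQ theorem. Our ingredients are all familiar from other bilevel problems. Lyapunov functions that add a tracking error to the outer loss are used in continuous time by \citet{stable}, \citet{doangda} and \citet{lu}, and are organized into a general template by \citet{lee}. That template has constant weights, which would give no decay in our estimate. Weighting the tracking error by the ratio of step sizes is known in two-timescale stochastic approximation \citep{doansa}. Keeping the squared norm of the outer update to absorb the drift of the inner solution is done by \citet{alset} and \citet{dagreou}. Our contribution is to show that these devices replace the longer argument for DDEQs and strengthen its conclusion.

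\textbf{Wasserstein Gradient Flows.} We rely on \citet{ags} for the velocity of a curve of measures. \citet{mmdflow} introduced the MMD flow, along with the conditional \L{}ojasiewicz inequality that we use for it.

\section{TRAINING DDEQs}

\textbf{Notation.} We write $\cP(\R^p)$ for the probability measures on $\R^p$ with finite second moment, $\gW$ for the Wasserstein gradient, and $\frac{\delta}{\delta\mu}$ for the first variation. A dot is a time derivative, and $\bE$ is the expectation over a data pair $(\rho,y)$. Definitions are in Appendix~\ref{app:background} and proofs in Appendix~\ref{app:proofs}.

\subsection{The Bilevel Problem}

Let $\rho\in\cP(\R^d)$ be an input and $y\in\cY$ its target, where $\cY$ is $\R^n$ or $\cP(\R^n)$. For weights $\theta\in\R^w$, the network $F_\theta(\cdot,\rho)$ maps $\cP(\R^p)$ to itself, and a solver selects a fixed point $\mu^*_{\theta,\rho}$. Given a divergence $\D$, an output map $h$ and a loss $\ell$, the inner and outer objectives are
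\[
\cG_{\theta,\rho}(\mu)=\D\big(\mu,F_\theta(\mu,\rho)\big),
\qquad
\cL(\theta)=\bE\big[\ell\big(h(\mu^*_{\theta,\rho},\theta),y\big)\big].
\]

\subsection{Outer Gradient}

The derivative of the loss can be computed from the fixed point alone.

\begin{theorem}[Informal]\label{thm:gradient}
If $F$, $h$ and $\ell$ are differentiable, the solver is absolutely continuous, and $\Id-D_\mu F$ is injective, then
\[
\frac{\dd\ell}{\dd\theta}=D_h\ell\circ\big[D_\theta h+D_\mu h\circ(\Id-D_\mu F)^{-1}\circ D_\theta F\big].
\]
\end{theorem}

Appendix~\ref{app:gradient} contains the precise statement and its proof.

\subsection{Joint Optimization}

Training is modelled by the system
\begin{equation}\label{eq:flow}
\partial_t\mu_{t,\rho}=\dv\big(\mu_{t,\rho}\gW\cG_{\theta_t,\rho}(\mu_{t,\rho})\big),
\qquad
\dot\theta_t=-\varepsilon_t\hat g_t,
\qquad
\varepsilon_t=\min(1,t^{-1/2}),
\end{equation}
where $\hat g_t$ is either $\nabla\cL(\theta_t)$ or an estimate of it computed from the current measures $\mu_{t,\rho}$.

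\begin{theorem}[Informal]\label{thm:cv}
Under the assumptions of \citet[Theorem B.12]{ddeq}, there is a constant $c$ such that for all $T\ge1$,
\[
\frac1T\int_0^T\|\nabla\cL(\theta_t)\|^2\,\dd t\le c\,\frac{1+\log T}{\sqrt T}.
\]
\end{theorem}

Both equations in \eqref{eq:flow} descend along an approximation $b$ of a true gradient $a$. In the identity
\begin{equation}\label{eq:square}
\|a\|^2+\|b\|^2=2\langle a,b\rangle+\|a-b\|^2,
\end{equation}
the inner product is then a rate of decrease, which can be integrated, and the last term is controlled by an assumption. The proof in Appendix~\ref{app:cv} applies \eqref{eq:square} once to each equation and substitutes one result into the other. The MMD case follows by changing a weight (Corollary~\ref{cor:mmd}).

\section{CONCLUSION}

We derived the convergence theorem for DDEQs from two energy estimates, with a better rate and an extension to the MMD. Like the original, the result concerns continuous time and fixed points with densities, and it assumes that the inner flow points approximately towards the fixed point. It remains open to verify such assumptions for a concrete architecture, and to treat finitely many particles with the Riesz kernel used in practice.

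\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{BACKGROUND}\label{app:background}

\subsection{Curves and Differentials}

The tangent space $T_\mu\cP(\R^p)$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^p)\}$ in $L^2(\mu)$. For every absolutely continuous (a.c.) curve $(\mu_t)_{t\in[0,1]}$ in $(\cP(\R^p),W_2)$, there is a vector field $\dot\mu_t\in T_{\mu_t}\cP(\R^p)$ with $\int_0^1\|\dot\mu_t\|_{L^2(\mu_t)}\dd t<\infty$ that solves $\partial_t\mu_t+\dv(\mu_t\dot\mu_t)=0$ in the sense of distributions. It is unique up to a null set of times \citep[Theorem 8.3.1 and Proposition 8.4.5]{ags}, and we call it the \emph{velocity} of the curve. In Euclidean space the velocity is the usual derivative, and in a product it is taken in each factor. Curves that agree at almost every time are identified.

\begin{definition}[Differentiable Map; \citealp{lessel,ddeq}]\label{def:diff}
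Let $X$ and $X'$ be finite products of Euclidean and Wasserstein spaces. A map $G:X\to X'$ is \emph{absolutely continuous} if it sends a.c.\ curves to a.c.\ curves. It is \emph{differentiable} if, moreover, there are bounded linear maps $DG(x):T_xX\to T_{G(x)}X'$ such that, for each a.c.\ curve $x_t$, the velocity of $G(x_t)$ is $DG(x_t)\dot x_t$ for almost every $t$.
\end{definition}

On $\cP(\R^p)\times\R^w$, we denote the restrictions of $DG$ to the two factors by $D_\mu G$ and $D_\theta G$. A differential is determined only along curves and at almost every time. Identities between differentials are therefore understood in that sense, as in \citet{ddeq}.

\subsection{Maximum Mean Discrepancy}\label{app:mmd}

Let $k$ be a bounded, symmetric, positive definite kernel with Lipschitz gradient. The \emph{witness function} of $(\mu,\nu)$ is $f=\int k(\cdot,z)\,\dd(\mu-\nu)(z)$, and $\MMD^2(\mu,\nu)=\int f\,\dd(\mu-\nu)$. The functional $\frac12\MMD^2$ has first variations $f$ in $\mu$ and $-f$ in $\nu$, and its Wasserstein gradient in $\mu$ is $\nabla f$ \citep{mmdflow}.

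\section{PROOFS}\label{app:proofs}

\subsection{Implicit Gradient}\label{app:gradient}

Fix $(\rho,y)$, and abbreviate $F(\mu,\theta)=F_\theta(\mu,\rho)$ and $\mu^*_\theta=\mu^*_{\theta,\rho}$. The differentials of $F$ and $h$ are evaluated at $(\mu^*_\theta,\theta)$, and that of $\ell(\cdot,y)$ at $h(\mu^*_\theta,\theta)$.

\setcounter{theorem}{0}
\begin{theorem}
Let $F$, $h$ and $\ell(\cdot,y)$ be differentiable. Let $\theta\mapsto\mu^*_\theta$ be absolutely continuous with $\mu^*_\theta=F(\mu^*_\theta,\theta)$, and let $\Id-D_\mu F$ be injective. Then $\theta\mapsto\mu^*_\theta$ and $\theta\mapsto\ell(h(\mu^*_\theta,\theta),y)$ are differentiable, with respective differentials
\[
J=(\Id-D_\mu F)^{-1}\circ D_\theta F
\qquad\text{and}\qquad
D_h\ell\circ\big[D_\theta h+D_\mu h\circ J\big].
\]
In particular, along any a.c.\ curve $\theta_t$, the vector $J\dot\theta_t$ is defined for almost every $t$.
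\end{theorem}

\begin{proof}
Let $\theta_t$ be an a.c.\ curve and put $\mu_t=\mu^*_{\theta_t}$. The a.c.\ curves $\mu_t$ and $F(\mu_t,\theta_t)$ coincide, hence so do their velocities:
\[
\dot\mu_t=D_\mu F\,\dot\mu_t+D_\theta F\,\dot\theta_t\qquad\text{for almost every }t.
\]
Thus $D_\theta F\,\dot\theta_t$ lies in the range of $\Id-D_\mu F$, and $\dot\mu_t=J\dot\theta_t$. By Definition~\ref{def:diff}, the curve $h(\mu_t,\theta_t)$ has velocity $(D_\theta h+D_\mu h\circ J)\dot\theta_t$, and applying $D_h\ell$ gives the velocity of the loss. Finally, $J$ is linear on its domain, a subspace of $\R^w$. Where that subspace is proper, we extend $J$ by zero on its orthogonal complement. Both maps are then bounded, since $\R^w$ has finite dimension.
\end{proof}

\subsection{Loss Convergence}\label{app:cv}

As in \citet[Appendix B.3]{ddeq}, the output map $h$ does not depend on $\theta$ in this section. We measure the distance to the fixed point by a nonnegative functional $\cF(\mu,\nu)$, for example $\D$ or $\D^2$. Along a solution of \eqref{eq:flow}, we drop $\rho$ from the notation and set
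\[
g_t=\nabla\cL(\theta_t),\qquad
e_t=\cF(\mu_t,\mu^*_{\theta_t}),\qquad
u_t=\gW\cF(\cdot,\mu^*_{\theta_t})(\mu_t),\qquad
v_t=\gW\cG_{\theta_t}(\mu_t).
\]
Norms and inner products of $u_t$ and $v_t$ are those of $L^2(\mu_t)$. The constants below do not depend on $t$, $\theta$, $\rho$ or $y$.

\begin{assumption}\label{a:gibbs}
The fixed point has a density $\mu^*_\theta\propto e^{-V(\cdot,\theta)}$, where $V$ is $C^1$ and $\|\nabla_\theta V\|\le C_V$.
\end{assumption}

The gradient estimator is built from
\[
\Gamma(\mu,\theta)=-\Cov_\mu\Big(\frac{\delta\,\ell(h(\cdot),y)}{\delta\mu}(\mu),\ \nabla_\theta V(\cdot,\theta)\Big).
\]
In \eqref{eq:flow}, we allow both $\hat g_t=\bE[\Gamma(\mu_t,\theta_t)]$ and $\hat g_t=g_t$.

\begin{assumption}\label{a:gamma}
For all $\mu,\nu,\theta$, we have $\|\Gamma(\mu,\theta)-\Gamma(\nu,\theta)\|^2\le K\cF(\mu,\nu)$.
\end{assumption}

\begin{assumption}\label{a:pl}
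The Polyak--\L{}ojasiewicz (PL) inequality $e_t\le C_{PL}\|u_t\|^2$ holds, and the first variation of $\cF(\mu_t,\cdot)$ at $\mu^*_{\theta_t}$ has norm at most $C_\cF$ in $L^2(\mu^*_{\theta_t})$.
\end{assumption}

\begin{assumption}\label{a:grads}
For all $t\ge0$, we have $\|u_t-v_t\|^2\le M\varepsilon_t$.
\end{assumption}

We also keep the regularity conventions that the original proof uses implicitly. The quantities $\Delta=\cL(\theta_0)-\inf\cL$ and $\bE[e_0]$ are finite, and $\theta_t$, $\cL(\theta_t)$ and $e_t$ are locally absolutely continuous. The gradient of $\cL$ may be taken under the expectation. The functionals $\Phi=\ell(h(\cdot),y)$ and $\Phi=\cF(\mu_t,\cdot)$, and $\cF$ itself, are differentiable in the sense that the usual chain rules hold:
\begin{equation}\label{eq:chain}
\nabla_\theta\Phi(\mu^*_\theta)=\int\frac{\delta\Phi}{\delta\mu}(\mu^*_\theta)(z)\,\nabla_\theta\mu^*_\theta(z)\,\dd z,
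\qquad
\dot e_t=-\langle u_t,v_t\rangle+\big\langle\nabla_\theta\cF(\mu_t,\mu^*_\theta)|_{\theta=\theta_t},\dot\theta_t\big\rangle.
\end{equation}

\begin{theorem}
Suppose that Assumptions \ref{a:gibbs}--\ref{a:grads} hold, and put $\lambda=KC_{PL}$ and $B=C_VC_\cF$. Then for all $T\ge1$,
\[
\frac1T\int_0^T\|\nabla\cL(\theta_t)\|^2\,\dd t
\le\frac{2\Delta+2\lambda\,\bE[e_0]+3\lambda^2B^2+\lambda M(1+\log T)}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
We omit the index $t$, and all time integrals are over $[0,T]$. Differentiating the normalized density gives $\nabla_\theta\mu^*_\theta=-(\nabla_\theta V-\int\nabla_\theta V\,\dd\mu^*_\theta)\,\mu^*_\theta$. The first rule in \eqref{eq:chain} therefore reads
\[
\nabla_\theta\Phi(\mu^*_\theta)=-\Cov_{\mu^*_\theta}\Big(\frac{\delta\Phi}{\delta\mu}(\mu^*_\theta),\nabla_\theta V\Big).
\]
For $\Phi=\ell(h(\cdot),y)$, this shows that $g=\bE[\Gamma(\mu^*_\theta,\theta)]$. For $\Phi=\cF(\mu_t,\cdot)$, the covariance has norm at most $B$ by the Cauchy--Schwarz inequality. Jensen's inequality with Assumption~\ref{a:gamma}, and the second rule in \eqref{eq:chain}, now give respectively
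\begin{equation}\label{eq:basic}
\|g-\hat g\|^2\le K\,\bE[e],
\qquad
\langle u,v\rangle\le-\dot e+B\varepsilon\|\hat g\|.
\end{equation}

\emph{Outer estimate.} Apply \eqref{eq:square} to $g$ and $\hat g$, multiply by $\varepsilon$, and integrate. Since $\varepsilon\langle g,\hat g\rangle=-\frac{\dd}{\dd t}\cL(\theta_t)$,
\begin{equation}\label{eq:outer}
\int\varepsilon\big(\|g\|^2+\|\hat g\|^2\big)\le2\Delta+\bE\int K\varepsilon e.
\end{equation}

\emph{Inner estimate.} Apply \eqref{eq:square} to $u$ and $v$. By \eqref{eq:basic} and Assumption~\ref{a:grads},
\[
\|u\|^2\le-2\dot e+\varepsilon\big(M+2B\|\hat g\|\big).
\]
For any nonincreasing Lipschitz weight $\omega\ge0$, we have $-\int\omega\dot e=\omega_0e_0-\omega_Te_T+\int\dot\omega e\le\omega_0e_0$. Hence
\begin{equation}\label{eq:inner}
\int\omega\|u\|^2\le2\omega_0e_0+\int\varepsilon\omega\big(M+2B\|\hat g\|\big).
\end{equation}

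\emph{Substitution.} Take $\omega=\lambda\varepsilon$. The PL inequality gives $K\varepsilon e\le\omega\|u\|^2$, so the expectation of \eqref{eq:inner} bounds the last term of \eqref{eq:outer}. This bound is finite because $\varepsilon\|\hat g\|=\|\dot\theta\|$ is integrable. Using $2B\omega\|\hat g\|\le\|\hat g\|^2+B^2\omega^2$ and cancelling $\int\varepsilon\|\hat g\|^2$, we obtain
\begin{equation}\label{eq:final}
\int\varepsilon\|g\|^2\le2\Delta+2\omega_0\,\bE[e_0]+\int\varepsilon\big(M\omega+B^2\omega^2\big).
\end{equation}
The theorem follows, as $\int\varepsilon^2=1+\log T$, $\int\varepsilon^3\le3$, and $\varepsilon\ge T^{-1/2}$ on $[0,T]$.
\end{proof}

\begin{remark}[Comparison with the Original Statement]
Theorem~\ref{thm:cv} contains Theorem B.12 of \citet{ddeq}, both as it is stated and as it is proved. Four points need checking.
\begin{enumerate}
\item Their displayed system has $\hat g_t=g_t$, whereas their proof has $\hat g_t=\bE[\Gamma(\mu_t,\theta_t)]$. We cover both.
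\item They assume $\|\Gamma(\mu,\theta)-\Gamma(\nu,\theta)\|\le K_\Gamma\D(\mu,\nu)$ and $\|\Gamma\|\le C_\Gamma$, with $\D$ symmetric. Their hypotheses are stated for $\cF=\D$, in which case Assumption~\ref{a:gamma} holds with $K=2C_\Gamma K_\Gamma$. Their proof works with $\cF=\D^2$, in which case it holds with $K=K_\Gamma^2$ and $C_\Gamma$ is not needed. In either case, their Assumptions B.8, B.10 and B.11 give our other three assumptions.
\item Their formula for $\Gamma$ omits the minus sign required by the identity $\nabla\cL(\theta)=\bE[\Gamma(\mu^*_\theta,\theta)]$, which they use. The sign affects none of the assumptions.
\item Our bound implies their bound $c(\log T)^2/\sqrt T$ on $[T_0,\infty)$ for every $T_0>1$. On $(0,T_1]$ with $T_1<1$, their bound is immediate from $\|\nabla\cL\|\le C_\Gamma$. They write $T>0$, but a neighbourhood of $T=1$ must be excluded, since $(\log T)^2$ vanishes at $T=1$.
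\end{enumerate}
\end{remark}

\begin{remark}[Langevin Dynamics]
The logarithm disappears when $M=0$. This is the setting of \citet[Theorem 4.5]{implicit}, where $\cF=\mathrm{KL}$, $u_t=v_t$, and the PL inequality is the log-Sobolev inequality. Their estimator satisfies $\nabla\cL(\theta)=\Gamma(\mu^*_\theta,\theta)$ and Assumption~\ref{a:gamma}. Moreover, $\nabla_\theta\mathrm{KL}(\mu\,\|\,\mu^*_\theta)=\int\nabla_\theta V\,\dd(\mu-\mu^*_\theta)$, so \eqref{eq:basic} holds with $B=2C_V$. The rest of the proof applies unchanged and improves their rate to $\mathcal{O}(T^{-1/2})$.
\end{remark}

\textbf{MMD case.} For the MMD, \citet{ddeq} replace the PL inequality by the weaker inequality of \citet[Proposition 7]{mmdflow}. Their method then leads to a Riccati inequality, from which they obtain a decaying bound only when its forcing term vanishes. In our proof, it is enough to change $\omega$.

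\begin{corollary}\label{cor:mmd}
Let $\cF=\frac12\MMD^2$, with $k$ as in Appendix~\ref{app:mmd} and $k(z,z)\le1$. Suppose that Assumptions \ref{a:gibbs}, \ref{a:gamma} and \ref{a:grads} hold. Suppose also that $\|\mu_t-\mu^*_{\theta_t}\|_{\dot H^{-1}(\mu_t)}\le R$ for all $t$ and $\rho$, meaning that $|\int f\,\dd(\mu_t-\mu^*_{\theta_t})|\le R\|\nabla f\|_{L^2(\mu_t)}$ for all differentiable $f\in L^2(\mu_t)$. Then there is a constant $c$ such that for all $T\ge1$,
\[
\frac1T\int_0^T\|\nabla\cL(\theta_t)\|^2\,\dd t\le c\,T^{-1/4}.
\]
\end{corollary}

\begin{proof}
Let $f$ be the witness function of $(\mu_t,\mu^*_{\theta_t})$. Since $|k|\le1$, we have $|f|\le2$, so \eqref{eq:basic}--\eqref{eq:inner} hold with $B=2C_V$. Also $2e=\int f\,\dd(\mu_t-\mu^*_{\theta_t})\le R\|u\|$. For $\omega=\frac14KR\sqrt\varepsilon$, it follows that
\[
K\varepsilon e\le2\omega\sqrt\varepsilon\,\|u\|\le\omega\|u\|^2+\varepsilon\omega.
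\]
The substitution step thus gives \eqref{eq:final} with $M+1$ in place of $M$. Its right-hand side is $\mathcal{O}(T^{1/4})$, because $\int\varepsilon^2\le\int\varepsilon^{3/2}\le4T^{1/4}$. We conclude as before from $\varepsilon\ge T^{-1/2}$.
\end{proof}

\end{document}
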